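# Composing Entropic Policies without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy policies for different rewards can be composed optimally once a correction for their future divergence is known. In a large environment this correction must be learned, and no tractable function class can be expected to contain it. We show that it does not have to. Let $\Pi$ be any finite class of policies, one of which is within $K$ nats of the optimistic value of the composed task at every state. We give an online algorithm whose regret against the best policy in $\Pi$ over $T$ episodes is $e^K\log|\Pi|\cdot\mathrm{poly}(K,\log T)$. The bound is independent of the horizon and of the numbers of states, actions and skills. It needs no realizability, completeness, coverage or resets, and it has no misspecification term. The same algorithm attains polylogarithmic agnostic regret in KL-regularized reinforcement learning, even with partially observed dynamics that an adversary changes every episode. We prove that the factor $e^K\log|\Pi|$ is necessary. We also prove that selecting a single correction, or learning from fixed experience, requires $\epsilon^{-\Omega(K)}$ episodes to reach accuracy $\epsilon$, where our method requires $\tilde O(e^K/\epsilon)$.

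## 1 Introduction

The main reason to compose skills in reinforcement learning (RL) is to save experience. An agent that has mastered several tasks should find a weighted combination of them much cheaper to learn than a task it knows nothing about.

Two simple forms of composition need no new experience. Generalized policy improvement (Barreto et al., 2017) acts on a lower bound for the new action-value, and compositional optimism (CO; Haarnoja et al., 2018) acts on an upper bound. Hunt et al. (2019) showed that both can fail. Their remedy, Divergence Correction (DC), subtracts the exact error of CO. That error solves a Bellman equation over the whole state space, and they fit it with a neural network.

This leaves the original question open. How much experience does composition cost when the environment is large and the function class is imperfect?

Existing theory is discouraging. Competing with the best policy in an arbitrary class $\Pi$, known as agnostic RL, can take on the order of $\min\{|\mathcal A|^H,|\Pi|\}$ episodes at horizon $H$ (Krishnamurthy et al., 2016; Jia et al., 2023). Logarithmic regret is known for entropic objectives, but under realizability, Bellman completeness and bounded eluder dimension (Zhao et al., 2025).

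We show that the divergence takes the place of the horizon and of these structural assumptions. The reason is particular to the entropic objective. A candidate policy is hard to evaluate only where it is much more concentrated than the learner, and there the learner has already gained on it in entropy.

We make four contributions.

1. We prove polylogarithmic, horizon-free regret against an arbitrary finite policy class, under adversarial tasks and dynamics (Theorem 3.1).
2. We determine the price of composition. It is $\tilde\Theta(e^K\log|\Pi|)$ if some member of the class is within $K$ nats of the optimistic value. If only the true correction is bounded by $K$, it is $\exp(\Theta(e^K))\log|\Pi|$, up to logarithms (Theorems 3.2 and 5.1).
3. We obtain agnostic regret bounds for KL-regularized RL with no structural assumption on the environment or the class (Corollary 3.3).
4. We show that both mixing policies and adapting the data collection are necessary (Theorem 5.2).

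## 2 Background

### 2.1 Multi-task Maximum Entropy RL

States and actions lie in standard Borel spaces, and policies are densities with respect to a finite measure $da$. We treat the discount as termination: after each action the episode ends with probability $1-\gamma$. Every value function is zero after termination.

A *strategy* chooses the density $q_t$ of action $a_t$ using the past and its own randomness. Its maximum entropy (max-ent) return at temperature $\alpha$ is
$$\mathbb E\sum_t\big[r(s_t,a_t)-\alpha\log q_t(a_t)\big].$$

Base tasks with bounded rewards $r_1,\dots,r_N$ have been solved. Their optimal policies are $\pi_i=\exp((Q^i-V^i)/\alpha)$. A transfer task has reward $r_w=\sum_iw_ir_i$ for a probability vector $w$. We include $w$ in the state, so a policy may depend on the task.

### 2.2 Compositional Optimism and Divergence Correction

Define the optimistic value and the unnormalized product policy by
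$$\bar V=\sum_iw_iV^i,\qquad m(a|s)=\prod_i\pi_i(a|s)^{w_i}.$$
By Hölder's inequality, $g(s)=-\log\int m(a|s)\,da$ is nonnegative. For two tasks it is a multiple of a Rényi divergence. The CO policy is $\pi^{CO}=e^gm$.

Define the *cost* of a strategy by
$$J(s)=\mathbb E\sum_t\log\frac{q_t(a_t)}{m(a_t|s_t)}.$$
Each term has nonnegative conditional expectation.

Averaging the identities $\alpha\log\pi_i=r_i+\mathbb EV^i(s')-V^i(s)$ gives $\alpha\log m=r_w+\mathbb E\bar V(s')-\bar V(s)$. The values telescope along an episode, so every strategy satisfies
$$\text{max-ent return from }s\;=\;\bar V(s)-\alpha J(s).\tag{1}$$
This is potential-based shaping (Ng et al., 1999; Adamczyk et al., 2023). Thus $J$ measures, in nats, how far a strategy falls short of the optimistic value.

The optimal cost satisfies
$$J^*(s)=-\log\int m(a|s)\,e^{-\mathbb E[J^*(s')\mid s,a]}\,da,\tag{2}$$
and the optimal policy is proportional to the integrand. Equation (2) is the DC theorem of Hunt et al. (2019), whose correction is $C^\infty_w(s,a)=\alpha\,\mathbb E[J^*(s')\mid s,a]$. We write $K^*=\sup_sJ^*(s)$.

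### 2.3 Online Transfer

We work in a protocol that contains composition as a special case. Before each episode $k=1,\dots,T$, an adversary who has seen the earlier episodes chooses three things:

- a start state $s^k$;
- a transition kernel $P_k$, which may terminate the episode;
- a positive function $m_k$ with $\int m_k(a|s)\,da\le1$.

We assume that expected episode lengths are bounded uniformly over episodes, states and strategies. This bound appears in none of our results.

At state $s$ the learner observes $s$ and $m_k(\cdot|s)$. It chooses a density $q$, draws $a\sim q$, and pays $\log(q(a)/m_k(a|s))$. It never observes $P_k$ and cannot reset the state. With $J_k^\pi$ the cost of $\pi$ in episode $k$, the regret is
$$\mathrm{Reg}_T(\pi)=\mathbb E\Big[\text{total cost of the learner}-\sum_{k=1}^TJ_k^\pi(s^k)\Big].$$
In composition, (1) shows that $\alpha\,\mathrm{Reg}_T(\pi)$ is exactly the regret in max-ent return.

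## 3 Agnostic Composition in Max-Ent Reinforcement Learning

We state the general guarantee and then two consequences. Section 4 describes the algorithm. Throughout, $\tilde O$ hides factors polynomial in $K$ and in $\log T$ (or $\log(1/\epsilon)$), and $|\Pi|\ge2$.

### 3.1 Competing with an Arbitrary Policy Class

Call a policy a *$K$-fallback* if its cost is at most $K$ from every state in every episode.

**Theorem 3.1 (Agnostic Regret).** *Let $K\ge1$ and $T\ge2$. Let $\Pi$ be a finite class of policies that contains a $K$-fallback, whose identity need not be known. Given $K$, $T$ and $\Pi$, Algorithm 1 satisfies, for every $\pi\in\Pi$,*
$$\mathrm{Reg}_T(\pi)\le c\,K^4e^K\log^3(KT)\,\log\big(|\Pi|\log(4KT)\big),$$
*where $c$ is an absolute constant.*

Proof: See appendices A.1–A.3.

The comparator $\pi$ need not be optimal, nearly optimal, or a fallback. Its density ratios may be unbounded. Its cost enters the regret with coefficient exactly one.

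When the dynamics are fixed and the start states and tasks are i.i.d., the theorem also gives a sample bound. Save the learner's state before a uniformly random episode, and output the strategy it would follow for one episode from there. The expected excess cost of this strategy over $\pi$ is $\mathrm{Reg}_T(\pi)/T$. Hence $\tilde O(e^K\log|\Pi|/\epsilon)$ episodes suffice for excess cost $\epsilon$.

### 3.2 The Price of Divergence Correction

In composition, $\Pi$ may consist of the policies proportional to $m\exp(-\hat C/\alpha)$ for candidate corrections $\hat C$, together with any other transfer policies.

**Theorem 3.2 (Composition).** *Consider any MDP, any number of solved base tasks, any sequence of transfer tasks and any finite class $\Pi$. Without observing rewards, a learner can achieve the following regret in max-ent return against every policy in $\Pi$.*

*(a) If some member of $\Pi$ has value at least $\bar V-\alpha K$ everywhere, the regret is $\alpha\,\tilde O(e^K\log|\Pi|)$.*

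*(b) If $K^*\le K$, then with no assumption on $\Pi$ the regret is $\alpha\exp(e^K+O(K))\log|\Pi|\cdot\mathrm{polylog}\,T$.*

Proof: See appendix A.4.

### 3.3 KL-Regularized RL

Suppose now that the objective is $\mathbb E\sum_t[r_t-\alpha\log(q_t(a_t)/\pi_{\rm ref}(a_t))]$ for a known positive reference policy $\pi_{\rm ref}$. Suppose that the total reward of an episode lies in $[0,R]$ and is observed when the episode ends.

**Corollary 3.3.** *Let $\Pi$ be any finite class of history-dependent policies, and let $K=\max\{1,R/\alpha\}$. Regret $\alpha\,\tilde O(e^K\log|\Pi|)$ against every policy in $\Pi$ is achievable. This holds even if the environment is partially observed and an adversary chooses its rewards and dynamics anew in each episode.*

Proof: See appendix A.4.

Without regularization, adversarial dynamics force regret exponential in the horizon even in small tabular problems (Tian et al., 2021).

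## 4 Truncated Mixture Algorithm

The learner plays a mixture of experts and evaluates them by importance sampling along its own trajectory. These weights can grow without bound, so it stops evaluating an expert when the expert's weight exceeds a threshold $B$.

Such truncation would normally introduce a bias of unknown sign. Here, an expert whose weight exceeds $B$ has paid at least $\log B$ more than the learner for the same actions, and its future cost is nonnegative. If $\log B$ is slightly larger than $K$, the learner can afford to give up on the expert and pay $K$ for a fallback. The surplus that remains pays for the variance of importance sampling, and this yields polylogarithmic regret.

We use the constants
$$L=2K+3,\quad \Delta=4K+5,\quad n=\lceil\log_2((K+6)T)\rceil,\quad \kappa=K+3,\quad B=e^{\kappa+3},$$
$$\Lambda=(2n+1)\Delta+\log B,\quad G=\Lambda+L+\kappa,\quad M=(\kappa+3)B,\quad \rho=\frac1{2G},\quad \eta=\frac1{24G^2M}.$$

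Each episode is divided into consecutive *trials*. A new trial starts in the state where the previous one stopped.

### 4.1 Experts

For a policy $\pi$ and state $s$, call an action *heavy* if $\pi(a|s)>e^{2K+2}m(a|s)$. Let $x_\pi(s)$ be the probability that $\pi$ takes a heavy action. Define $\tilde\pi$ and $y_\pi$ as follows.

- If $x_\pi(s)\le\frac12$, then $\tilde\pi$ is $\pi$ conditioned on the action not being heavy, and $y_\pi(s)=x_\pi(s)$.
- Otherwise $\tilde\pi=m/\int m$ and $y_\pi(s)=1$.

The existence of a $K$-fallback implies $\int m\ge e^{-K}$. So in both cases $\tilde\pi\le e^Lm$.

The set of experts is $\mathcal F=\Pi\times\Pi\times\{0,\dots,n\}$. Expert $f=(\pi,\pi',j)$ advises $\tilde\pi$ in its first mode and $\tilde\pi'$ in its second mode. Write $\mu_{f,t}$ for its advice at step $t$ of the trial, $m_t=m(\cdot|s_t)$, and
$$\ell^f_t=\sum_{v\le t}\log\frac{\mu_{f,v}(a_v)}{m_v(a_v)}.$$

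An expert starts a trial in its first mode if that trial opens an episode, and in its second mode otherwise. Before advising at step $t$, an expert in its first mode switches to its second mode if $\ell^f_{t-1}>j\Delta$. Failing that, it switches with probability $y_\pi(s_t)$. It never switches back within the trial. The learner tosses these coins itself.

### 4.2 Trials

The learner holds a probability vector $p$ on $\mathcal F$. A trial starts with all experts *active*, and with $W_{f,0}=1$, $S_{f,0}=0$ and $\ell_0=0$. At step $t$ put
$$\omega_t=\sum_{f\text{ active}}p_fW_{f,t-1},\qquad q_t=\frac1{\omega_t}\sum_{f\text{ active}}p_fW_{f,t-1}\,\mu_{f,t}.$$
For each possible action $a$ and each active $f$, define
$$W_{f,t}(a)=W_{f,t-1}\frac{\mu_{f,t}(a)}{q_t(a)},\qquad \ell_t(a)=\ell_{t-1}+\log\frac{q_t(a)}{m_t(a)}.$$
We omit the argument when $a=a_t$. Note that $\ell^f_t=\ell_t+\log W_{f,t}$.

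The *exit set* of an active expert is
$$O_{f,t}=\begin{cases}\{a:\ W_{f,t}(a)\notin[1/B,B]\ \text{ or }\ \ell_t(a)>\Lambda\}&\text{if }S_{f,t-1}\le\kappa B,\\ \mathcal A&\text{otherwise.}\end{cases}$$
We set $S_{f,t}=S_{f,t-1}+W_{f,t-1}\,\mu_{f,t}(O_{f,t})$. The expert *retires*, and is inactive for the rest of the trial, if $a_t\in O_{f,t}$. This applies even on the last step of the episode.

### 4.3 Scores

A *long* trial runs until the episode ends or all experts have retired. For such a trial, let $\sigma_f$ be the last step at which $f$ is active, and let $R_f$ be the event that $f$ retires. Put
$$W_f=W_{f,\sigma_f},\qquad S_f=S_{f,\sigma_f},\qquad Z_f=W_f\mathbf 1_{R_f^c},\qquad \hat\ell=\max\{\ell,-\Lambda\}.$$
The score of $f$ and the mean score are
$$Y_f=Z_f\,\hat\ell_{\sigma_f}+\sum_{t\le\sigma_f}W_{f,t-1}\int_{O_{f,t}}\mu_{f,t}(a)\big(\hat\ell_t(a)+\kappa\big)\,da,\qquad \bar Y=\sum_fp_fY_f.$$
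The score estimates the learner's cost on the expert's trajectories, with a charge of $\kappa$ for retiring. Integrating over the exit action keeps it bounded even when the last importance weight far exceeds $B$.

> **Algorithm 1** Truncated mixture
>
> Initialize $p$ uniformly on $\mathcal F$. Until $T$ episodes have ended, repeat:
>
> 1. Start a trial at the current state. With probability $\rho$ it is *long*, and $U=0$. Otherwise it is *short*, and $U$ is uniform on $(0,1)$.
> 2. While the episode continues and $\omega_t>U$: play $a_t\sim q_t$, update $W$, $S$ and $\ell$, and retire experts.
> 3. If the trial was long, set $p_f\leftarrow p_f\,(1+\eta(\bar Y-Y_f))$ for all $f$.

## 5 Hard Transfer Tasks

All examples in this section have two base tasks, equal weights and fixed dynamics. The bounds hold even if the learner is given the rewards and the base action-values. The discount is taken close enough to 1, depending only on $K$.

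### 5.1 Dependence on the Divergence

Both parts of Theorem 3.2 have the right form.

**Theorem 5.1 (Lower Bounds).** *Let $K\ge4$. For each statement below there are a family of composition problems and an arbitrarily large class $\Pi$ such that, for all large $T$, every learner suffers the stated regret on some member of the family.*

*(a) $\Pi$ contains the optimal policy, $K^*\le K$, and $\max_{\pi\in\Pi}\mathrm{Reg}_T(\pi)\ge e^K\log|\Pi|/(400K)$.*

*(b) $K^*\le K$ and $\max_{\pi\in\Pi}\mathrm{Reg}_T(\pi)\ge\exp(e^K/12)\log|\Pi|/64$.*

Proof: See appendix A.5.

### 5.2 Single Corrections and Zero-Shot Transfer

DC as originally proposed fits one correction from experience gathered before transfer. Each of these two choices can be very expensive.

**Theorem 5.2 (Mixing and Interaction Are Necessary).** *Let $K\ge8$, $\epsilon\le1/66$ and $1\le T\le\frac12(66\epsilon)^{3-K/2}$. For each type of learner below there are a family of composition problems and a class $\Pi$, with $\log|\Pi|=O(K\log(1/\epsilon))$, that contains a $K$-fallback for each problem. On some problem, the learner's output after $T$ episodes has expected cost at least $\epsilon$ above that of the best policy in $\Pi$.*

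*(a) The learner explores as it likes but outputs a member of $\Pi$.*

*(b) The learner outputs any strategy but collects its episodes with strategies fixed in advance. Here $\Pi$ even contains the optimal policy.*

Proof: See appendix A.6.

On both families Algorithm 1 needs only $\tilde O(e^K/\epsilon)$ episodes. Part (b) covers data from the base policies or from CO, with any fixed exploration noise. It is consistent with the report of Hunt et al. (2019) that two of their domains needed additional behavior tasks for exploration.

## 6 Discussion

For a given policy class, the worst-case cost of composing entropic skills is governed by a single divergence parameter and the logarithm of the size of the class. An imperfect class changes the benchmark, but it adds no regret term that grows linearly in $T$.

Todorov (2009) obtained exact composition for linearly solvable problems. Haarnoja et al. (2018), Hunt et al. (2019) and Adamczyk et al. (2023) give bounds and identities for composed values, but not the experience needed to learn them.

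The closest learning guarantees concern KL-regularized RL. Xie et al. (2024) assume deterministic transitions and realizability. Zhao et al. (2025) obtain logarithmic regret under the assumptions listed in Section 1, and Hong et al. (2026) allow a bounded level of misspecification. Wang et al. (2026) remove the eluder dimension in contextual bandits, and Liu (2026) gives sharp tabular rates with a generative model. For the unregularized objective, agnostic learning has been studied through importance sampling (Kearns et al., 1999) and through the spanning capacity of the class (Jia et al., 2023; see also arXiv:2612.24588). We know of no earlier horizon-free agnostic regret bound for general policy classes.

Several of our tools are borrowed. The update is Prod applied to excess losses (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), with importance-weighted advice as in Auer et al. (2002). Retired experts are handled like the specialists of Freund et al. (1997). Integrating over the actions with large weights resembles the bias correction of Wang et al. (2017). The advantage of mixing over selection is classical in aggregation (Catoni, 2004), and Theorem 5.2(b) is in the spirit of Xiao et al. (2022). The new step is Lemma A.2, in which the entropy gained over an expert pays for both the bias and the variance of truncation.

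The results have limits. They concern the entropic objective, and the application to composition assumes exact base policies. The algorithm needs an upper bound on $K$, enumerates its experts and evaluates integrals over actions, so its guarantee is statistical and not computational. The factor $e^K$ is large for strongly conflicting skills at low temperature, although Theorem 5.1 shows that it cannot be avoided in general. We have not optimized the polynomial factors.

## A Proofs

Put $\delta=2^{-n}$, so that $(K+6)\delta\le1/T$.

We use one fact repeatedly. Consider a strategy whose densities are at most $e^Lm$, and let $\lambda_t$ be its cumulative cost, frozen at termination. Since $\int m\le1$, the process $e^{-\lambda_t}$ is a supermartingale and $\lambda_t$ is a submartingale. Each increment of $\lambda$ has conditional absolute mean at most $L+1$, so the total variation of $\lambda$ is integrable. Hence, for stopping times $\sigma\le\sigma'$ and conditionally on the past at $\sigma$,
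$$\mathbb E[\lambda_{\sigma'}-\lambda_\sigma]\ge0,\qquad \mathbb E(\lambda_{\sigma'}-\lambda_\sigma)_-\le\mathbb E\,e^{-(\lambda_{\sigma'}-\lambda_\sigma)}\le1.\tag{3}$$

Given the past at the start of a trial, let $\mathbb P_f$ be the law obtained by drawing every action from expert $f$'s advice until the episode ends. Let $J^f$ be the expected final value of $\ell^f$ under $\mathbb P_f$.

### A.1 A Good Expert Exists

**Lemma A.1.** *Let $\pi^\circ\in\Pi$ be a $K$-fallback. For each $\pi\in\Pi$ there is a nonrandom $j$ such that $f=(\pi,\pi^\circ,j)$ has the following properties.*

*(i) In every trial that does not open an episode, $J^f\le K$.*

*(ii) In every trial, $\mathbb P_f\big(\max_t\ell^f_t>\Lambda-\log B\big)\le\delta$.*

*(iii) If $J^f_k$ denotes $J^f$ for the first trial of episode $k$, then $\mathbb E\sum_kJ^f_k\le\mathbb E\sum_kJ^\pi_k(s^k)+1$.*

*Proof.* Fix an episode and write
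$$\mathcal T^\mu J(s)=\int\mu(a|s)\Big(\log\frac{\mu(a|s)}{m(a|s)}+\mathbb E[J(s')\mid s,a]\Big)da.$$
This is nonnegative whenever $J\ge0$.

Let $x=x_\pi(s)$, and let $\pi^c$ be $\pi$ conditioned on the action not being heavy. Split the equation $J^\pi=\mathcal T^\pi J^\pi$ into heavy and other actions. Using $(1-x)\log(1-x)\ge-x$, we get
$$J^\pi(s)\ge x(2K+1)+(1-x)\,\mathcal T^{\pi^c}J^\pi(s),$$
where the last term is absent if $x=1$. In particular $x>\frac12$ implies $J^\pi(s)>K$. So in all cases
$$J^\pi\ge y_\pi K+(1-y_\pi)\,\mathcal T^{\tilde\pi}J^\pi.\tag{4}$$

*(i)* For $\pi^\circ$ we have $J^{\pi^\circ}\le K$, hence $y_{\pi^\circ}\le\frac12$. Then (4) gives $\mathcal T^{\tilde\pi^\circ}J^{\pi^\circ}\le J^{\pi^\circ}$. Iterating yields $J^{\tilde\pi^\circ}\le K$, which is (i).

*(ii)* Run $\tilde\pi^\circ$ from any state until its cost exceeds $2K+2$ or the episode ends. If the first event has probability $v$, then (3) gives $K\ge(2K+2)v-1$, so $v\le\frac12$. The cost at this crossing is at most $2K+2+L=\Delta$. By the strong Markov property, the cost of $\tilde\pi^\circ$ ever exceeds $n\Delta$ with probability at most $2^{-n}$.

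In its first mode the expert has $\ell^f\le j\Delta+L\le(n+1)\Delta$. Since $\Lambda-\log B=(2n+1)\Delta$, this proves (ii) for every $j$.

*(iii)* Let $f_j=(\pi,\pi^\circ,j)$, and let $f_\infty$ be the same expert without the level rule, so that it switches only through its coins. Iterating (4) and using (i) gives $J^{f_\infty}\le J^\pi$.

Under $\mathbb P_{f_\infty}$, let $\tau_j$ be the first time that the cost exceeds $j\Delta$, and let $v_j$ be the probability that this happens. The experts $f_j$ and $f_\infty$ agree up to $\tau_j$. After that time, $f_j$ pays at most $Kv_j$ in expectation. Apply (3) between $\tau_j$ and the earlier of $\tau_{j+1}$ and termination. It shows that $f_\infty$ pays at least $(\Delta-L)v_{j+1}-v_j$ after $\tau_j$. Since $\Delta-L=2K+2$,
$$J^{f_j}-J^\pi\le(K+1)(v_j-2v_{j+1}).$$

Sum over episodes and take expectations. Write $\bar v_j$ for the expected sum of the $v_j$, so that $\bar v_0\le T$. If $\bar v_j\le2\bar v_{j+1}$ for some $j<n$, that $j$ proves (iii). Otherwise $\bar v_n\le\delta T$, and $j=n$ has excess cost at most $(K+1)\delta T\le1$. ∎

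### A.2 One Trial

Condition on the past at the start of a trial. In this subsection $\mathbb P$ and $\mathbb E$ refer to a long trial. A short trial is an initial segment of a long one, determined by the independent variable $U$.

**Boundedness.** While some expert is active we have $\ell_{t-1}\le\Lambda$ and $q_t\le e^Lm_t$. So $|\hat\ell_t(a)|$ and $|\hat\ell_t(a)+\kappa|$ are at most $G$. Each increment of $S_{f,t}$ is at most $B$, and an expert takes only one more step after $S_{f,t}$ exceeds $\kappa B$. Therefore
$$Z_f\le B,\qquad S_f\le(\kappa+2)B,\qquad |Y_f|\le GM.$$
It follows that $\eta|\bar Y-Y_f|\le\frac12$. Since $\sum_fp_f(\bar Y-Y_f)=0$, the update keeps $p$ a positive probability vector.

**Change of measure.** An active expert has positive weight in $q_t$, and $\sigma_f$ is finite under both laws. So on events determined by time $\sigma_f$, the law $\mathbb P_f$ has density $W_f$ with respect to $\mathbb P$. In particular $\mathbb EW_f=1$.

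The $t$-th summand of $Y_f$ is the conditional expectation of $W_{f,t}(\hat\ell_t+\kappa)\mathbf 1\{a_t\in O_{f,t}\}$ given everything before $a_t$. Likewise the $t$-th increment of $S_f$ is the conditional expectation of $W_{f,t}\mathbf 1\{a_t\in O_{f,t}\}$. Writing $u_f=\mathbb P_f(R_f)$, we obtain
$$\mathbb ES_f=\mathbb E[W_f\mathbf 1_{R_f}]=u_f,\qquad \mathbb EY_f=\mathbb E[W_f\hat\ell_{\sigma_f}]+\kappa u_f.\tag{5}$$
Let $\bar u=\sum_fp_fu_f$.

**Lemma A.2.** *(a) Averaged over both types of trial, the learner's expected cost is at most $\mathbb E\bar Y-(\kappa-1)\bar u$. The trial fails to finish the episode with probability at most $\bar u$.*

*(b) If $f$ satisfies Lemma A.1(ii), there is a number $d\ge0$ such that*
$$\mathbb EY_f\le J^f-d+(\kappa+2)\delta,\tag{6}$$
$$\eta\,\mathbb E(Y_f-\bar Y)^2\le d+\delta+\bar u.\tag{7}$$

*Proof of (a).* Let $\tau$ be the last step of the long trial, and put $\omega_{\tau+1}=0$. By the definition of $q_t$, the sum of $p_fW_{f,t}$ over the experts active at step $t$ equals $\omega_t$. Therefore
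$$\omega_t-\omega_{t+1}=\sum_{f:\,\sigma_f=t}p_fW_f,\qquad \sum_fp_fW_f=\omega_1=1.$$

Given the long trial, the short trial ends at step $t$ with probability $\omega_t-\omega_{t+1}$. We may therefore generate it by drawing an expert $F$ with probabilities $p_fW_f$ and stopping at $\sigma_F$. By (5), the event $R_F$ has probability $\bar u$, and $\mathbb E\hat\ell_{\sigma_F}=\mathbb E\bar Y-\kappa\bar u$.

Outside $R_F$ the episode ends at $\sigma_F$, so the two trials coincide and both finish the episode. On $R_F$ we have $\hat\ell_\tau-\hat\ell_{\sigma_F}\le2G$. Since $\ell\le\hat\ell$, the expected cost is at most $\mathbb E\bar Y-\kappa\bar u+2\rho G\bar u$. Finally, $2\rho G=1$.

*Proof of (6).* Define
$$\psi(x)=x\log\min\{x,B\}-x+1,\qquad D=\mathbb E\psi(W_f)=\mathbb E_f\log\min\{W_f,B\},\qquad d=\frac D{\kappa+2}.$$
We need two elementary bounds:
$$\psi(x)\ge(\sqrt x-1)^2\ \text{ for }x\ge0,\qquad \psi(x)\ge(\kappa+2)x\ \text{ for }x\notin[1/B,B].\tag{8}$$
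For $x>B$, both follow from $\psi(x)=(\kappa+2)x+1$. For $0<x\le B$, the first follows from $\log x\ge2-2/\sqrt x$. For $0<x<1/B$, the second follows from $\psi(x)/x\ge B-1-\log B\ge\log B-1$. Both hold at $x=0$, where $\psi=1$.

We first bound $u_f$. Call a retirement *forced* if it occurs at a step with $S_{f,t-1}>\kappa B$, and let $u'$ be the $\mathbb P_f$-probability of an unforced retirement. At an unforced retirement, either $W_f\notin[1/B,B]$ or $\ell^f=\ell+\log W_f>\Lambda-\log B$. By (8) and Lemma A.1(ii), $u'\le d+\delta$.

The part of $S_f$ accumulated at unforced steps has mean $u'$. By Markov's inequality it exceeds $\kappa B$ with $\mathbb P$-probability at most $u'/(\kappa B)$. The importance weight just before a forced step is at most $B$. So a forced retirement has $\mathbb P_f$-probability at most $u'/\kappa$, and
$$u_f\le(1+1/\kappa)(d+\delta).\tag{9}$$

Next, at time $\sigma_f$,
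$$\hat\ell\le\ell^f-\log\min\{W_f,B\}+\big(\log B-\Lambda-\ell^f\big)_+ .$$
When $\hat\ell=\ell$, this follows from $\ell=\ell^f-\log W_f$. When $\hat\ell=-\Lambda$, it holds because the right side is at least $-\Lambda$.

By (3), $\mathbb E_f\ell^f_{\sigma_f}\le J^f$. By (3) and $x_+\le e^x$, the last term has $\mathbb P_f$-mean at most $Be^{-\Lambda}\le\delta$. Combining these with (5) and (9),
$$\mathbb EY_f\le J^f-(\kappa+2)d+\delta+(\kappa+1)(d+\delta),$$
which is (6).

*Proof of (7).* An expert that does not retire has $\sigma_f=\tau$. So every expert satisfies $|Y_f-Z_f\hat\ell_\tau|\le GS_f$. Let $\bar Z$ and $\bar S$ be the $p$-averages of $Z_f$ and $S_f$, and note that $\bar Z\le1$. Then
$$|Y_f-\bar Y|\le G\big(|Z_f-1|+S_f+(1-\bar Z+\bar S)\big).$$
We bound the second moments of the three terms.

The third term lies in $[0,M]$ and has mean $2\bar u$ by (5). Its second moment is therefore at most $2M\bar u$. In the same way $\mathbb ES_f^2\le Mu_f$.

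For the first term, use $(\sqrt{Z_f}+1)^2\le2B$ and $|\sqrt{Z_f}-1|\le|\sqrt{W_f}-1|+\sqrt{W_f}\,\mathbf 1_{R_f}$. With (5) and (8), these give
$$\mathbb E(Z_f-1)^2\le4B(D+u_f)\le4Md+Mu_f.$$

Since $u_f\le2(d+\delta)$ by (9),
$$\mathbb E(Y_f-\bar Y)^2\le3G^2M(4d+2u_f+2\bar u)\le24G^2M(d+\delta+\bar u).$$
This is (7). ∎

### A.3 Proof of Theorem 3.1

Fix $\pi\in\Pi$ and take $f$ from Lemma A.1. Consider one trial, conditionally on the past. Let $\Gamma$ be the expected increase of $\log p_f$, and let $\mathrm{cost}$ be the learner's expected cost.

The trial is long with probability $\rho$, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. By Lemma A.2,
$$\begin{aligned}\frac\Gamma{\rho\eta}&\ge\mathbb E\bar Y-\mathbb EY_f-\eta\,\mathbb E(Y_f-\bar Y)^2\\&\ge\big[\mathrm{cost}+(\kappa-1)\bar u\big]-\big[J^f-d+(\kappa+2)\delta\big]-\big[d+\delta+\bar u\big]\\&\ge\mathrm{cost}-J^f+(K+1)\bar u-\frac1T.\end{aligned}$$

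Each trial takes at least one step, so the number of trials has finite mean and we may sum this inequality over all trials. Let $N'$ be the number of trials that do not finish their episode. This is also the number that do not open an episode, and there are $T+N'$ trials in total. We use three bounds:

- the total increase of $\log p_f$ is at most $\log|\mathcal F|$;
- $\mathbb E\sum\bar u\ge\mathbb EN'$, by Lemma A.2(a);
- $\mathbb E\sum J^f\le\mathbb E\sum_kJ^\pi_k(s^k)+1+K\,\mathbb EN'$, by Lemma A.1.

They give
$$\mathrm{Reg}_T(\pi)\le\frac{\log|\mathcal F|}{\rho\eta}+1+K\,\mathbb EN'-(K+1)\,\mathbb EN'+\frac{T+\mathbb EN'}T\le48G^3M\log|\mathcal F|+2.$$
The theorem follows from $G=O(K\log(KT))$, $M=O(Ke^K)$ and $|\mathcal F|=(n+1)|\Pi|^2$. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

Theorem 3.2(a) follows from Theorem 3.1 and (1). The algorithm uses only $m$, which is computed from the base policies.

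For part (b), we show that CO is a fallback. Put $z=e^{-J^*}\in[e^{-K},1]$, with $z=1$ after termination. By (2) and Jensen's inequality, $z(s)\le e^{-g(s)}\,\mathbb Ez(s')$, where the action is drawn from $\pi^{CO}$. Hence
$$\mathbb Ez(s')-z(s)\ge(e^{g(s)}-1)\,z(s)\ge e^{-K}g(s).$$
The policy $\pi^{CO}$ pays exactly $g(s)$ at state $s$. Summing along an episode gives
$$J^{CO}(s)\le e^K(1-z(s))\le e^K-1.$$
Add $\pi^{CO}$ to $\Pi$ and apply Theorem 3.1 with parameter $e^K$. ∎

For Corollary 3.3, take the state to be the observed history of the episode. Put $m=\pi_{\rm ref}$ at all ordinary steps. Append one final step, whose state records the total reward $\sum_tr_t$. At that step put $m=\pi_{\rm ref}\exp(-(R-\sum_tr_t)/\alpha)$ and let every policy equal $\pi_{\rm ref}$.

The regularized return of a policy is then $R-\alpha J$. The reference policy has cost at most $R/\alpha$ from every history, so it is a $K$-fallback. Add it to $\Pi$ and apply Theorem 3.1. ∎

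### A.5 Proof of Theorem 5.1

**Common construction.** The action space is $[0,1)$ with Lebesgue measure. A state has *$A$ choices* if its transition depends only on which of $A$ equal intervals contains the action.

At a state of *conflict* $g\ge0$, let $\pi_1$ equal $1+\beta$ on the left half of $[0,1)$ and $1-\beta$ on the right half, where $\sqrt{1-\beta^2}=e^{-g}$. Let $\pi_2$ be its mirror image. Then $m\equiv e^{-g}$.

Set $r_i=\alpha\log\pi_i$. Under any dynamics, $V^i=0$, $Q^i=r_i$ and $\pi_i$ is optimal. So the base solutions reveal nothing about the dynamics.

States have conflict 0 unless we say otherwise. The *neutral state* is absorbing. A *trap of size $g$* has conflict $g$ and leads to the neutral state.

Applying (1) with $r_w$ as the only base task shows that every strategy satisfies
$$J-J^*=\mathbb E\sum_t\mathrm{KL}\big(q_t\,\|\,\pi^*(\cdot|s_t)\big).\tag{10}$$
In each proof we draw the hidden parameters uniformly and bound the average loss. Some member of the family then attains the bound.

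**(a)** Let $A=\lfloor e^{K-1}\rfloor$ and $\gamma\ge1-1/K$. There are $I$ start states, each with $A$ choices. At start state $i$, a hidden choice $\theta_i$ leads to the neutral state, and the other choices lead to a trap of size $K$. Then $K^*\le K$. Let $\Pi$ consist of the $A^I$ optimal policies.

By (2), the optimal policy picks $\theta_i$ with probability $1/(1+(A-1)e^{-\gamma K})\ge\frac12$.

Present each start state $\lfloor A/8\rfloor$ times, and start any remaining episodes at the neutral state. At each presentation, the learner picks $\theta_i$ with probability at most $\frac18$, even if it is told the result of each earlier guess. By (10) and the inequalities of Pinsker and Jensen, each presentation has expected regret at least $2(3/8)^2>\frac14$.

The total regret is at least $IA/64$. The claim follows from $A\ge e^{K-1}/2$ and $\log|\Pi|\le IK$.

**(b)** Keep $A=\lfloor e^{K-1}\rfloor$, so that $A\ge20$ and $A\ge e^K/3$. Take $\gamma\ge1-1/A$.

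A *maze* is an infinite chain of states, each with conflict 1 and $A$ choices. At each state one independent hidden choice leads to the neutral state, and the others lead to the next state. The optimal cost in a maze is at most $1+\log A\le K$. A learner in a maze it has never visited picks the exit with probability $1/A$ at each step. It therefore pays at least $1/(1-\gamma(1-1/A))\ge A/2$.

Let $A'=\lfloor e^{A/4}\rfloor$. For each $i\le I$ and each episode $k$, there is a start state $(i,k)$ with $A'$ choices. A hidden choice $\theta_i$ leads to the neutral state, and the others lead to a maze used only in episode $k$. Again $K^*\le K$.

For each $\theta$, let $\pi_\theta$ be uniform on interval $\theta_i$ at the states $(i,k)$, and uniform on $[0,1)$ elsewhere. Let $\Pi$ consist of these policies. The correct one has cost $\log A'\le A/4$, and $\log|\Pi|\le IA/4$.

Present each $i$ exactly $\lfloor A'/8\rfloor$ times, and start any remaining episodes at the neutral state. At each presentation the learner guesses wrongly with probability at least $\frac78$. Its expected regret is therefore at least $\frac78\gamma\frac A2-\frac A4\ge\frac A8$. The total is at least
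$$\frac{IAA'}{128}\ge\frac{A'\log|\Pi|}{32}\ge\frac{\exp(e^K/12)\log|\Pi|}{64}.\qquad∎$$

### A.6 Proof of Theorem 5.2

We use the common construction with $\gamma\ge1-1/K$. Let $h=\lfloor\log(1/(24\epsilon))\rfloor\ge1$. Then $e^{-h}/24\ge\epsilon$ and $e^h\ge1/(66\epsilon)$, so
$$T\le\tfrac12e^{(K/2-3)h}.$$
To *advance* to a state means to reach it with probability $\frac12$, allowing for termination, and otherwise to terminate or enter the neutral state.

**(a)** Let $A=\lfloor e^{(K-1)/2}\rfloor\ge e^{K/2-2}$. The states are the words over $\{1,\dots,A\}$ of length less than $h$, and episodes start at the empty word. Each choice advances to the word extended by that letter. One hidden word $\theta$ of length $h$ is identified with the neutral state. All other words of length $h$ are identified with a trap of size 1.

For each word of length $h$, let $\Pi$ contain the policy that spells it. At depth $i$ this policy is uniform on the interval of letter $i+1$, and elsewhere it is uniform on $[0,1)$. Each such policy has cost at most $2\log A+1\le K$ from every state. From the start state, each wrong word costs $2^{-h}$ more than $\theta$.

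An episode tests at most one word. So the learner outputs $\theta$ with probability at most $(T+1)/A^h\le\frac12$. Its expected excess cost is at least $2^{-h-1}\ge\epsilon$.

**(b)** Let $A=\lfloor e^{K/2-3}\rfloor\ge2$. There are states $x_0,\dots,x_h$, each with $A$ choices, and episodes start at $x_0$. For $i<h$, a hidden choice $\theta_i$ advances from $x_i$ to $x_{i+1}$. At $x_h$, a hidden choice $\theta_h\in\{1,2\}$ leads to the neutral state. All other choices lead to a trap of size $K$. Then $K^*\le K$. Let $\Pi$ consist of the optimal policies.

The expected continuation cost is at most $K/2$ after a correct choice and at least $K-1$ after a wrong one. By (2), the optimal policy chooses correctly with probability at least $1/(1+e^{-2})>0.88$. It therefore reaches $x_h$ with probability $\zeta\ge0.44^h\ge e^{-h}$, and by symmetry $\zeta$ does not depend on $\theta_h$.

A strategy fixed in advance reaches $x_h$ with probability $(2A)^{-h}$, on average over $\theta$. Since $2A\ge e^{K/2-3}$, with probability at least $\frac12$ none of the $T$ episodes reaches $x_h$. On that event $\theta_h$ is still uniform, given the data and $\theta_0,\dots,\theta_{h-1}$.

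Consider the event that an episode reaches $x_h$ and makes choice 1 there. Its probability $y$ under the learner's output does not depend on $\theta_h$. Its probability $y^*$ under the optimal policy is at least $0.88\zeta$ if $\theta_h=1$, and at most $0.12\zeta$ if $\theta_h=2$.

By (10), the excess cost is at least the KL divergence between the two trajectory laws. This dominates the squared Hellinger distance, so it is at least $(\sqrt y-\sqrt{y^*})^2$. Its average over $\theta_h$ is therefore at least
$$\tfrac14\big(\sqrt{0.88}-\sqrt{0.12}\big)^2\zeta\ge\frac\zeta{12}.$$
The expected excess cost is at least $e^{-h}/24\ge\epsilon$. ∎

## B Comparison of Guarantees for KL-Regularized RL

| Work | Assumption on the class | Environment | Main parameters | Guarantee |
|---|---|---|---|---|
| Xie et al. (2024) | Realizability | Fixed, deterministic | Exploration coefficient | $\epsilon^{-2}$ episodes |
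| Zhao et al. (2025) | Realizability, completeness | Fixed, stochastic | Horizon, eluder dimension | Logarithmic regret |
| Liu (2026) | Tabular | Fixed, generative model | Horizon, states, actions | $\epsilon^{-1}$ samples for small $\epsilon$ |
| Corollary 3.3 | Finite | Adversarial, partially observed | $e^{R/\alpha}$, $\log\lvert\Pi\rvert$ | Polylogarithmic regret |

The first three rows compete with the optimal policy and can be much smaller than ours at low temperature when their assumptions hold. The last row competes with the best policy in the class.
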